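# Modal Regression under Adversarial Outliers: Optimal Rates and a Computational Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Resistance to outliers is a main argument for modal regression, but the theory behind it consists of breakdown points, which do not measure accuracy. We determine how accurately a sparse conditional mode can be learned when a fraction $\epsilon$ of the sample is replaced arbitrarily. For heteroscedastic noise of smoothness $\beta\ge2$, the minimax cost of the outliers is $\epsilon^{(\beta-1)/(\beta+1)}$. One estimator attains it without knowing $\epsilon$, the sparsity or the input distribution. For $\beta>2$, regularized modal regression has a polynomially larger bias, even with oracle tuning. For standard Gaussian inputs we give a polynomial-time algorithm whose rate has two additional terms. When $\epsilon$ exceeds $n^{-1/3}$, we show that both terms are necessary for statistical query algorithms, up to logarithms, with a matching low-degree bound. One of them persists without sparsity and with known input covariance, where robust mean regression has no polynomial gap.

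## 1 Introduction

Modal regression [18, 16, 23] predicts the most likely output for a given input. It needs no moments or symmetry of the noise, and the noise law may change freely with the input. The usual estimator maximizes a kernel estimate of the residual density at zero. In fixed dimension it converges at rate $n^{-2/7}$ [16, 23], and its learning theory is developed in [12].

Wang, Chen, Cai, Shen and Huang [22] extended this approach to high dimension. Their regularized modal regression (RMR) is intended to be accurate, sparse, computable and robust at once. Their error bound, however, concerns clean data. Robustness is treated separately through a breakdown point, as in [23, 14]. This only says when the estimate stays bounded, and a penalized maximizer of a bounded criterion stays bounded on every data set.

Much more is known for other targets. Minimax rates under contamination are available for regression with Gaussian noise [5, 13] and for the value of a density [19]. With standard Gaussian inputs and noise, the optimal regression error $\sqrt{p/n}+\epsilon$ is attainable in polynomial time up to logarithms [10]. Computational barriers are known under sparsity [9, 3] and unknown input covariance [10], and recently for contaminated responses [7] and a small planted set of noiseless responses [6]. These results do not cover the conditional mode, and to our knowledge the following questions are open. *How much accuracy must modal regression lose to outliers? Does RMR achieve this limit? Can any efficient algorithm achieve it?*

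Our answers are as follows.

1) We find the minimax rate under adversarial contamination. It is attained by comparing pairs of predictors at a bandwidth set by their disagreement at each input.

2) We exhibit one contaminated distribution on which population RMR is suboptimal for all penalties and all bandwidths $\sigma\le1$ simultaneously, whenever $\beta>2$.

3) We give a polynomial-time algorithm, with matching statistical query and low-degree lower bounds. The difficulty is specific to estimating a local feature of the noise: leverage points can hide behind the unknown dependence of the noise on the input.

## 2 Robust Modal Regression

### 2.1 Modal regression with outliers

Let $(X_i,Y_i)$, $i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$, where
$$Y=w_*^TX+\xi,\qquad \|w_*\|_0\le s,\qquad 1\le s\le p .$$
An adversary inspects this sample and replaces at most $\epsilon n$ pairs arbitrarily. We observe the result $\{(x_i,y_i)\}_{i=1}^n$. Throughout, $n\ge3$, $\epsilon\le1/2$, $\epsilon n$ is an integer and $\Lambda=\log(np)$.

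Let $g_x$ be the density of $\xi$ given $X=x$. As in [12, 22], a predictor is evaluated by $\mathcal R(w)=E\,g_X((w-w_*)^TX)$. Fix $\beta\ge2$ and put $k=\lceil\beta\rceil-1$ and $\nu=\frac{\beta+1}{\beta-1}$.

**Assumption 1** *For every $x$, the derivatives of $g_x$ of orders $0,\dots,k$ are bounded by $L$, and for all $t,t'$,*
$$|g_x^{(k)}(t)-g_x^{(k)}(t')|\le L|t-t'|^{\beta-k},\qquad g_x(0)-g_x(t)\ge\kappa\min(t^2,1).$$

The noise may be skewed, heavy-tailed and multimodal, and no continuity in $x$ is required. The efficient algorithm and all lower bounds concern the following submodel.

**Assumption 2** *$X\sim N(0,I_p)$, $\|w_*\|_2\le1$, and $-t\,g_x'(t)\ge2\kappa t^2\,\mathbb 1\{|t|\le1\}$ for all $x,t$.*

Constants $c,C>0$ depend only on $\beta,L,\kappa$ and the fixed kernels. Lower bounds hold for $L$ large enough and $\kappa$ small enough, depending only on $\beta$.

Fix an even $C^\infty$ function $K$ supported on $[-1,1]$, with $\int K=1$ and $\int t^jK(t)dt=0$ for $1\le j\le k$. For any function $F$, write $F_h=F(\cdot/h)/h$. Taylor's formula gives
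$$\|K_h*g_x-g_x\|_\infty\le L\|K\|_1h^\beta,\qquad \|K_h*g_x'-g_x'\|_\infty\le L\|K\|_1h^{\beta-1}. \tag{1}$$

### 2.2 Regularized pairwise comparison

For two predictions $a,b\in\mathbb R$, define
$$\delta=\min\{1,\max\{|a-b|,1/n\}\},\qquad \sigma=(c_0\delta)^{\frac1{\beta-1}},\qquad c_0=\min\Big\{1,\frac{\kappa}{4L\|K\|_1}\Big\},$$
$$T(y,a,b)=\frac{\sigma^2}{\delta}\big[K_\sigma(y-a)-K_\sigma(y-b)\big].$$
The bandwidth is just small enough to separate $a$ from $b$, and the factor $\sigma^2/\delta$ bounds the influence of each observation. Put
$$\mathcal T(u,w)=\frac1n\sum_{i=1}^nT(y_i,u^Tx_i,w^Tx_i),\qquad \Omega(w)=\Big(\frac{(1+\|w\|_0)\Lambda}{n}\Big)^{\frac{\beta+1}{2\beta+1}}.$$
The estimator $\hat w$ is any minimizer, to within $1/n$, of
$$\Phi(w)=\sup_{u\in\mathbb R^p}\{\mathcal T(u,w)-\lambda\Omega(u)\}+\lambda\Omega(w), \tag{2}$$
where $\lambda$ is a sufficiently large constant. The penalized antisymmetric form of (2) is borrowed from $\rho$-estimation [2].

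### 2.3 Optimization algorithm

We do not know how to solve (2) efficiently, so we give a second procedure. Consider the *dense regime* $s=p$, with $m=p$, and the *sparse regime* $s^2\le p$, with $m=s^2$. Put $\zeta=m/n$ and
$$h_0=\max\Big\{\Big(\frac sn\Big)^{\frac1{2\beta+1}},\epsilon^{\frac1{\beta+1}}\Big\},\quad h_1=(\epsilon^2\zeta)^{\frac1{4\beta+3}},\quad h_2=\Big(\epsilon\,\zeta^{\frac{\beta}{2\beta+2}}\Big)^{\frac1{2\beta+1}},\quad h=\max\{h_0,h_1,h_2\}. \tag{3}$$
Set $\ell=\max\{h,\zeta^{1/(2\beta+2)}\}$ and $A=\ell^\beta+\sqrt{\zeta/h}$. These choices give
$$\epsilon A\le2h^{2\beta+1},\qquad \sqrt\zeta/\ell\le\ell^\beta. \tag{4}$$

Only observations with residual in $[-h,h]$ enter the kernel gradient. To detect leverage points among them, one would like to know the second moment of the clean inputs in this window. It is unknown, because $g_x$ depends on $x$. We therefore use the weight
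$$W=\chi_h-\chi_h*K_\ell+C_0/\ell,\qquad C_0=4\|K\|_\infty,$$
where $\chi$ is an even $C^\infty$ function with $\mathbb 1_{[-1,1]}\le\chi\le\mathbb 1_{[-2,2]}$. By $\|\chi_h*K_\ell\|_\infty\le C_0/\ell$ and (1), for every $w$,
$$h^{-1}\mathbb 1_{[-h,h]}\le W\le C/h,\qquad \big|E[W(Y-w^TX)\mid X]-C_0/\ell\big|\le C\ell^\beta. \tag{5}$$
Thus $W$ dominates the window and has a nearly known conditional mean.

Let $s'=\min\{p,C_1s\}$ and $S=s+s'$, and define
$$\mathcal V=\Big\{V\succeq0:\ \operatorname{tr}V=1,\ \sum_{j,j'}|V_{jj'}|\le S\Big\}.$$
The integer $C_1$ and the step size $\eta$ are constants specified in Section D.

**Algorithm 1.** Start from $w=0$ and repeat the following steps $\lceil C\log n\rceil$ times.

1. Compute $e_i=y_i-w^Tx_i$. Among $a\in[0,1]^n$ with $\sum_i(1-a_i)\le\epsilon n$, minimize $\max_{V\in\mathcal V}\frac1n\sum_ia_iW(e_i)\,x_i^TVx_i$ to additive accuracy $A$.
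2. Set $\hat G=-\frac1{nh^2}\sum_ia_iK'(e_i/h)\,x_i$.
3. Keep the $s'$ entries of $w+\eta\hat G$ that are largest in magnitude, project onto the unit ball, and call the result $w$.

Step 1 is a convex problem whose objective is evaluated by a semidefinite program, so the running time is polynomial. Convex reweighting comes from [8], its sparse version from [1], and its combination with hard thresholding from [20]. The new ingredient is $W$.

## 3 Learning Theory Analysis

All proofs are given in the supplementary material below.

### 3.1 Approximation and sparsity analysis

**Theorem 1** *Let Assumption 1 hold, let $X$ have any distribution, and put*
$$r_n=\Big(\frac{s\Lambda}{n}\Big)^{\frac{\beta-1}{2\beta+1}}+\epsilon^{\frac{\beta-1}{\beta+1}}.$$
*With probability at least $1-1/n$, whatever the adversary does,*
$$\big(E_X\min\{|(\hat w-w_*)^TX|,1\}^\nu\big)^{1/\nu}\le Cr_n .$$
*On this event the following hold.*

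*(a) If $\beta\le3$, then $\mathcal R(w_*)-\mathcal R(\hat w)\le Cr_n^2$.*

*(b) If $P(|v^TX|\ge b\|v\|_2)\ge b>0$ for all $v$, and $r_n\le c_b$, then $\|\hat w-w_*\|_2\le C_br_n$. Here $c_b,C_b$ also depend on $b$.*

For $\beta=3$ the excess risk is $O((s\Lambda/n)^{4/7}+\epsilon)$, which is linear in the contamination for every input distribution. The first term of $r_n$ has the classical exponent of mode estimation [21].

**Theorem 2** *For every estimator $\tilde w$, there are an adversary and a distribution satisfying Assumptions 1–2 such that, with probability at least $1/4$,*
$$\|\tilde w-w_*\|_2\ge c\min\Big\{1,\ \Big(\frac{s\log(ep/s)}{n}\Big)^{\frac{\beta-1}{2\beta+1}}+\epsilon^{\frac{\beta-1}{\beta+1}}\Big\}.$$

In this submodel the excess risk is at least $c\min\{1,\|\tilde w-w_*\|_2^2\}$. Hence both parts of Theorem 1 are optimal, apart from the difference between $\log(np)$ and $\log(ep/s)$.

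In the setting of Theorem 1(b), thresholding $\hat w$ at $C_br_n$ selects exactly the informative variables once their coefficients exceed $2C_br_n$ in magnitude. Conversely, the proof of Theorem 2 shows that a coefficient of size $c\epsilon^{1/\nu}$ cannot be reliably distinguished from zero at any sample size.

### 3.2 Robustness analysis of RMR

Under a distribution $Q$, population RMR [22] maximizes
$$E_Q\,\phi_\sigma(Y-w^TX)-\lambda\sum_j\tau_j|w_j|^q. \tag{6}$$

**Theorem 3** *Let $\phi$ be an even Lipschitz density, nonincreasing on $[0,\infty)$, with $\phi(2)<\phi(0)$. For every $\epsilon\in(0,1/2]$ there is a distribution $Q=(1-\epsilon)P+\epsilon P'$, with $P$ satisfying Assumptions 1–2, that has the following property. For all $\sigma\in(0,1]$, $\lambda,\tau_j\ge0$ and $q\in[1,2]$, every maximizer $w$ of (6) satisfies*
$$\|w-w_*\|_2\ge c\,\epsilon^{\frac{\beta-1}{2\beta-1}}.$$

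This covers the Gaussian and Epanechnikov kernels. For $\beta=3$ the bias is at least of order $\epsilon^{2/5}$, against the optimal $\epsilon^{1/2}$. Since $Q$ does not depend on the tuning parameters, choosing them from the data cannot help. The mechanism is related to the known sensitivity of residual-based estimators to leverage points [24].

### 3.3 Computational analysis

**Theorem 4** *Under Assumptions 1–2, in either regime, suppose $h\le1$. With probability at least $1-1/n$, whatever the adversary does, the output of Algorithm 1 satisfies*
$$\|w-w_*\|_2\le C\Lambda\,h^{\beta-1}.$$

The algorithm is therefore minimax optimal up to logarithms when $h=h_0$, and in particular when $\epsilon\ge\sqrt\zeta$. We next show that $h_1$ and $h_2$ are not artifacts of the method.

A statistical query (SQ) algorithm with sample size $n$ accesses a distribution $Q$ through the oracle VSTAT$(n)$ of [11]. Given a $[0,1]$-valued function with mean $\mu$ under $Q$, this oracle returns any number within $\max\{1/n,\sqrt{\mu(1-\mu)/n}\}$ of $\mu$.

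**Theorem 5** *In either regime, let $n\ge C$ and $h_0<h\le1$. Let $D\ge\Lambda$ be an even integer with $\epsilon\ge4D^3n^{-1/3}$, and put $r=cD^{-3}h^{\beta-1}$. For each unit vector $v$ with $s$ entries equal to $\pm s^{-1/2}$, there is a distribution $Q_v$ within total variation $\epsilon/2$ of one that satisfies Assumptions 1–2 with $w_*=rv$. These distributions have the following properties.*

*(a) For every SQ algorithm making at most $2^D$ queries, there are a vector $v$ and a VSTAT$(n)$ oracle for $Q_v$ on which its output has error at least $r$ with probability at least $1/3$.*

*(b) There is a distribution $Q_0$, not depending on $v$, such that for uniform $v$ and every polynomial $F$ of degree at most $D$ in $2n$ independent observations,*
$$|E_vE_{Q_v}F-E_{Q_0}F|\le CD^{-1}\sqrt{\operatorname{Var}_{Q_0}F}.$$
*Yet any estimator whose error is at most $r/2$ with probability $1-o(1)$ yields a consistent test of $Q_0$ against $\{Q_v\}$ from $2n$ observations.*

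With $D\asymp\Lambda^2$, improving Theorem 4 by more than a polylogarithmic factor requires superpolynomially many queries. The theorem is unconditional in these two models. For arbitrary polynomial-time algorithms it is evidence of the usual kind [17], not a proof.

The term $h_1$ is the modal analogue of the known barrier for robust sparse estimation [9, 3], and it is at most $h_0$ in the dense regime. The term $h_2$ is different. In the dense regime, with $\gamma=p/n$, it exceeds $h_0$ exactly when
$$\gamma^{\frac{\beta+2}{2\beta+2}}<\epsilon<\gamma^{1/2}.$$
Theorem 5 covers this whole window once $p\ge\sqrt n\,\Lambda^{C}$. The gap thus opens and then closes again as the contamination grows.

Table 1: Dense regime with $\beta=3$, ignoring logarithms.

| Procedure | Error | Largest $\epsilon$ that keeps the error at $\gamma^{2/7}$ |
|---|---|---|
| Best estimator | $\gamma^{2/7}+\epsilon^{1/2}$ | $\gamma^{4/7}$ |
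| Algorithm 1, matched by Theorems 2 and 5 | $\gamma^{2/7}+\epsilon^{1/2}+\epsilon^{2/7}\gamma^{3/28}$ | $\gamma^{5/8}$ |
| RMR, population bias alone | at least $\epsilon^{2/5}$ | at most $\gamma^{5/7}$ |

## 4 Conclusion

We have determined the accuracy that modal regression can retain under outliers. For $\beta>2$, maximizing the usual kernel criterion does not attain it. In an explicit range of contamination levels, efficient SQ algorithms do not attain it either, and Algorithm 1 matches their limit. The optimal efficient rate remains open for $\epsilon$ below $n^{-1/3}$ and for $\sqrt p<s<p$. Both of our procedures use $\beta,L,\kappa$, and Algorithm 1 also uses $s$ and $\epsilon$.

# Supplementary Material

Below, $E_n$ denotes the average over the clean sample.

## A Proof of Theorem 1

We begin with a standard symmetrization bound.

**Lemma 1** *Let $\mathcal G$ be a class of functions bounded by $B$ that takes at most $N$ distinct vectors of values on any $2n$ points. Let $\mu,\alpha\in(0,1]$ and $z=\log(N/\alpha)/n$. With probability at least $1-2\alpha$, all $F\in\mathcal G$ satisfy*
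$$(E-E_n)F\le4\mu EF^2+(1+4B^2)z/\mu .$$

**Proof:** Let $Z_i$ be the sample, $Z_i'$ an independent copy, and $d_i=F(Z_i')-F(Z_i)$. Exchanging $Z_i$ and $Z_i'$ at random and using $\cosh t\le e^{t^2/2}$ gives, for any $\mu>0$,
$$E\sup_F\exp\sum_i(\mu d_i-\mu^2d_i^2/2)\le N .$$
Use $d_i^2/2\le F(Z_i)^2+F(Z_i')^2$, Jensen's inequality in $Z'$, and Markov's inequality. With probability at least $1-\alpha$,
$$(E-E_n)F\le\mu(EF^2+E_nF^2)+z/\mu\quad\text{for all }F.$$
The same bound for $-F^2$, with parameter $1/(2B^2)$, gives $E_nF^2\le3EF^2+4B^2z$. Combining the two proves the lemma. ∎

Write $T_w=T(Y,w_*^TX,w^TX)$. Let $\delta$ and $\sigma$ be the corresponding random variables, and put $H(w)=(E\delta^\nu)^{1/(\beta+1)}$.

**Proposition 1** *We have $|T|\le C$ everywhere, $ET_w\ge cH(w)^{\beta+1}-\kappa/n$, and $ET_w^2\le CH(w)$.*

**Proof:** If $|a-b|\le1$, then $|T|\le\|K'\|_\infty$. Otherwise $|T|\le2\|K\|_\infty$.

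Fix $X=x$, and let $\Delta=(w-w_*)^Tx$ and $e=K_\sigma*g_x-g_x$. Then
$$E[T_w\mid X=x]=\frac{\sigma^2}{\delta}\big[g_x(0)-g_x(\Delta)+e(0)-e(\Delta)\big].$$
By (1),
$$|e(0)-e(\Delta)|\le L\|K\|_1\min\{\sigma^{\beta-1}|\Delta|,2\sigma^\beta\}\le2L\|K\|_1\sigma^{\beta-1}\delta\le\kappa\delta^2/2 .$$
Assumption 1 gives $g_x(0)-g_x(\Delta)\ge\kappa\delta^2-\kappa\delta/n$. The conditional mean is thus at least $\kappa\sigma^2\delta/2-\kappa/n=c\delta^\nu-\kappa/n$.

Finally, $T_w$ vanishes unless $Y$ lies in one of two intervals of length $2\sigma$. Hence $ET_w^2\le CE\sigma\le CH(w)$ by Jensen's inequality. ∎

**Proof of Theorem 1:** The map $b\mapsto T(y,a,b)$ is $Cn^2$-Lipschitz, and it is constant outside $[a-1,a+1]\cup[y-1,y+1]$. Rounding $b$ down to $n^{-3}\mathbb Z$ therefore changes it by at most $C/n$ and produces a step function with at most $Cn^3$ jumps.

Fix $2n$ points and a support of size $j$. The rounded values of $T_w$ are determined by the position of $w$ relative to $Cn^4$ hyperplanes in $\mathbb R^j$. So the rounded class with $\|w\|_0\le j$ has $N\le(Cpn^4)^j$.

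Put $t_j=((j+1)\Lambda/n)^{1/(2\beta+1)}$. For each $j\le p$ with $t_j\le1$, apply Lemma 1 with $\mu=t_j^\beta$ and $\alpha=(np)^{-3}$. With probability at least $1-1/n$, for all such $j$ and all $w$ with $\|w\|_0=j$,
$$E_nT_w\ge cH(w)^{\beta+1}-Ct_j^\beta H(w)-Ct_j^{\beta+1}.$$
Now use Young's inequality and $t_j^{\beta+1}=\Omega(w)$. The adversary changes the average by at most $C\epsilon$. For $\lambda$ large enough, we obtain
$$\mathcal T(w_*,w)\ge cH(w)^{\beta+1}-\lambda\Omega(w)-C\epsilon\quad\text{for all }w. \tag{7}$$
When $t_j>1$, (7) holds simply because $T$ and $H$ are bounded.

Since $\mathcal T(u,w_*)=-\mathcal T(w_*,u)$, (7) gives $\Phi(w_*)\le\lambda\Omega(w_*)+C\epsilon$. Taking $u=w_*$ in (2) gives
$$\Phi(\hat w)\ge cH(\hat w)^{\beta+1}-\lambda\Omega(w_*)-C\epsilon .$$
Hence $H(\hat w)^{\beta+1}\le C(\Omega(w_*)+\epsilon)\le Cr_n^\nu$, which implies the main claim.

For (a), use $g_x(0)-g_x(\Delta)\le L\min(\Delta^2,1)$ and $\nu\ge2$. For (b), the main claim gives $b^{1/\nu}\min\{b\|\hat w-w_*\|_2,1\}\le Cr_n$. ∎

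## B Proof of Theorem 2

Fix an even, positive $C^\infty$ density $\pi$ that decreases on $[0,\infty)$. Choose it to equal $a_0-b_0y^2/2$ on $[-3,3]$, with $b_0>0$, and to be proportional to $e^{-|y|}$ for $|y|\ge4$. Let $\psi(t)=t\chi(2t)$. All three lower bounds use the following perturbations, in which $h$ and $\ell$ are free parameters.

**Lemma 2** *There is $c_1>0$ with the following property. Let $0<h\le\ell\le1$, $|\theta|\le c_1h^{\beta-1}$ and $|\alpha|\le c_1\ell^\beta$. Then*
$$\tilde\pi(y)=\pi(y)+b_0\theta h\,\psi(y/h)+\alpha\big[\chi(y/\ell)-\ell\chi(y)\big]$$
*is a density, $\tilde\pi\ge\pi/2$, and $\tilde\pi(\theta+\cdot)$ satisfies the noise conditions in Assumptions 1–2.*

**Proof:** Both perturbations integrate to zero, vanish outside $[-2,2]$, and have Hölder norm of order $\beta$ at most $Cc_1$. It remains to check the derivative condition in Assumption 2, which implies the last condition in Assumption 1.

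For $|y|\le h/2$ we have $\tilde\pi'(y)=-b_0(y-\theta)$. For $h/2\le|y|\le3$, since $\beta\ge2$,
$$|\tilde\pi'(y)+b_0(y-\theta)|\le Cc_1\big(h+\ell\,\mathbb 1\{|y|\ge\ell\}\big)\le Cc_1|y|,$$
and $|y-\theta|\ge|y|/2$ if $c_1\le1/4$. For small $c_1$ this gives $-(y-\theta)\tilde\pi'(y)\ge b_0(y-\theta)^2/2$ on $[-3,3]$. Outside that interval, $\tilde\pi=\pi$ is monotone in the required direction. ∎

Define a density $\pi^\theta$ with mode $\theta$ as follows. For $0<|\theta|\le c_1$, use Lemma 2 with $\alpha=0$, $\ell=1$ and $h=(|\theta|/c_1)^{1/(\beta-1)}$. Otherwise let $\pi^\theta=\pi(\cdot-\theta)$. For all $\theta$,
$$\|\pi^\theta-\pi\|_1\le C|\theta|^\nu,\qquad\|(\pi^\theta-\pi)'\|_\infty\le C|\theta|,\qquad \mathrm{KL}(\pi^\theta\|\pi)\le C|\theta|^{\frac{2\beta+1}{\beta-1}}. \tag{8}$$
In the first case, the $L_1$ distance is $C|\theta|h^2$ and the chi-square divergence is at most $C\theta^2h^3$. In the second, the divergence is at most $C\theta^2$ because $(\log\pi)''$ is bounded.

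**Proof of Theorem 2:** Let $P_w$ be the law under which $X\sim N(0,I_p)$ and $Y$ has conditional density $\pi^{w^TX}$.

By the sparse Varshamov–Gilbert bound, the unit ball contains $N\ge\max\{4,(ep/s)^{cs}\}$ vectors that are $s$-sparse and $1/4$-separated. Scale them by $r\le1$. By (8), each resulting $w$ has $\mathrm{KL}(P_w\|P_0)\le Cr^{(2\beta+1)/(\beta-1)}$. If $n$ times this bound is at most $\frac14\log N$, Fano's inequality forces error at least $r/8$ with probability at least $1/4$. This gives the first term.

For the second we use the total variation argument, as in [5]. Take $w=(r,0,\dots,0)$ with $r=c\epsilon^{1/\nu}$, so that $\mathrm{TV}(P_w,P_0)\le\epsilon/4$ by (8). Under a maximal coupling, the two samples differ in at most $\epsilon n$ places with probability at least $3/4$. On that event the adversary turns the $P_w$ sample into the $P_0$ sample. Under one of the two laws, the error is then at least $r/2$ with probability at least $3/8$. Taking the larger of the two bounds completes the proof. ∎

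## C Proof of Theorem 3

Let $r=c_2\epsilon^{(\beta-1)/(2\beta-1)}$ with $c_2$ small. Let $\mathbf e$ be the first basis vector and $Z=\mathbf e^TX$. Under $P$, let $Y-Z/2$ have conditional density $\pi^{rZ}$, so that $w_*=(1/2+r)\mathbf e$. Let $P'$ be the point mass at $(M\mathbf e,M/2)$, with $M$ so large that $\phi(Mr/2)\le\phi(0)/2$.

Suppose $\|w-w_*\|_2\le r/2$ and write $w=\mathbf e/2+u$. Then $u_1\ge r/2$ and $\|u\|_2\le3r/2$. We show that (6) is strictly smaller at $w$ than at $\mathbf e/2$. The penalty at $w$ is at least as large, and the contribution of $P'$ is smaller by at least $\epsilon\phi(0)/(2\sigma)$.

The contribution of $P$ is $(1-\epsilon)F(u)$, where $F(u)=E(\phi_\sigma*\pi^{rZ})(u^TX)$. The kernel $\phi$ is a mixture of centered uniform densities, with positive weight on half-widths at most $2$. The convolution of $\pi$ with any centered uniform density is maximal at zero. For half-width at most $2$, it falls by exactly $b_0y^2/2$ at each $|y|\le1$. Therefore
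$$E(\phi_\sigma*\pi)(u^TX)\le(\phi_\sigma*\pi)(0)-cr^2 .$$
By (8), $\phi_\sigma*(\pi^\theta-\pi)$ has Lipschitz constant at most $C\min\{|\theta|,|\theta|^\nu/\sigma^2\}$. Hence
$$F(u)-F(0)\le-cr^2+Cr^2\min\{1,r^{2/(\beta-1)}/\sigma^2\}.$$
This is negative if $\sigma\ge C'r^{1/(\beta-1)}$ with $C'$ large. Otherwise it is at most $Cr^2$, while the loss from $P'$ is at least $c\epsilon r^{-1/(\beta-1)}$. That loss exceeds $Cr^2$ when $c_2$ is small. ∎

## D Proof of Theorem 4

Let $\Theta=\{w:\|w\|_0\le s',\|w\|_2\le1\}$ and $R_w=Y-w^TX$. Let $G(w)=\nabla\mathcal R(w)=E[Xg_X'((w-w_*)^TX)]$. The following bounds are uniform in $w$ because the adversary can influence the iterates.

**Proposition 2** *With probability at least $1-1/n$, the following hold for all $w\in\Theta$, all $V\in\mathcal V$, all $S$-sparse unit vectors $v$, and all $d\in[0,1]^n$ with $\sum_id_i\le2\epsilon n$:*
$$\big|E_n[W(R_w)X^TVX]-C_0/\ell\big|\le C\Lambda A, \tag{9}$$
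$$\big|h^{-2}E_n[K'(R_w/h)\,v^TX]+v^TG(w)\big|\le C\Lambda h^{\beta-1}, \tag{10}$$
$$\frac1n\sum_id_i(v^TX_i)^2\le C\Lambda h^{\beta+1}. \tag{11}$$

**Proof:** Suppose that $|F|\le B$ and $E[F(R_w)^2\mid X]\le\varsigma^2$. Let $U$ be a polynomial of degree at most two with $EU(X)^2\le3$. Gaussian hypercontractivity gives
$$E|F(R_w)U(X)|^j\le j!\,C^j\varsigma^2B^{j-2}\qquad(j\ge2).$$
By Bernstein's inequality, for any fixed collection of $e^{Cs\Lambda}$ pairs $(w,U)$, with probability at least $1-1/(10n)$,
$$|(E_n-E)F(R_w)U(X)|\le C\big(\varsigma\sqrt{s\Lambda/n}+Bs\Lambda/n\big). \tag{12}$$
We use $F=W$ and $F=h^{-2}K'(\cdot/h)$. Both are $n^C$-Lipschitz, and $\max_i\|X_i\|_2\le Cnp$ with probability at least $1-1/(10n)$. A net of $\Theta$ with mesh $(np)^{-C}$ has size $e^{Cs\Lambda}$, so (12) extends to all $w\in\Theta$.

For $F=W$, take $B=C/h$ and $\varsigma=C(h^{-1/2}+\ell^{-1})$. As $s/n\le h$, the right side of (12) is at most $C\Lambda\sqrt{s/n}\,(h^{-1/2}+\ell^{-1})$.

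- In the dense regime, take $U=(v^TX)^2$ with $v$ in a $1/4$-net of the sphere. This bounds the deviation in operator norm, and hence for every $V\in\mathcal V$.
- In the sparse regime, take $U=1$ and $U=\langle N,XX^T-I\rangle$. Here $N$ ranges over $1/2$-nets of the matrices of unit Frobenius norm on each support of $S$ entries. Sort the entries of $V$ by magnitude and split them into blocks $V_1,V_2,\dots$ of size $S$. Then $\sum_j\|V_j\|_F\le\|V\|_F+S/\sqrt S\le1+\sqrt S$. Since $X^TVX=1+\langle V,XX^T-I\rangle$, the deviation grows by a factor of at most $C\sqrt s$.

In both regimes the deviation is at most $C\Lambda\sqrt\zeta\,(h^{-1/2}+\ell^{-1})\le C\Lambda A$, by (4). Since $X^TVX\ge0$ has mean one, (5) now gives (9).

For (10), take $U=v^TX$ over a net, with $B=C/h^2$ and $\varsigma^2=C/h^3$. The deviation is at most $C\Lambda h^{\beta-1}$ because $s/n\le h^{2\beta+1}$. Integration by parts and (1) bound the bias by $Ch^{\beta-1}$.

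For (11), convexity reduces the claim to $d\in\{0,1\}^n$. An $a\times b$ standard Gaussian matrix has norm at most $\sqrt a+\sqrt b+t$ with probability at least $1-e^{-t^2/2}$. A union bound over sets of rows and columns bounds the left side of (11) by $C\Lambda(\epsilon+s/n)\le C\Lambda h^{\beta+1}$. ∎

**Proposition 3** *On the event of Proposition 2, every iteration satisfies $|v^T(\hat G-G(w))|\le C\Lambda h^{\beta-1}$ for all $S$-sparse unit vectors $v$.*

**Proof:** Let $O$ be the set of replaced indices. The weights $\mathbb 1\{i\notin O\}$ are feasible in Step 1, and all summands there are nonnegative. By (9), the computed weights therefore have objective value at most $C_0/\ell+C\Lambda A$.

Put $d_i=1-a_i\mathbb 1\{i\notin O\}$, so that $\sum_id_i\le2\epsilon n$. For any function $F$,
$$\frac1n\sum_ia_iF(x_i,y_i)=E_nF-\frac1n\sum_id_iF(X_i,Y_i)+\frac1n\sum_{i\in O}a_iF(x_i,y_i). \tag{13}$$
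Take $F=W(y-w^Tx)(v^Tx)^2$, and note that $vv^T\in\mathcal V$. By (9), (11) and $W\le C/h$, the last term of (13) is at most $C\Lambda(A+h^\beta)\le C\Lambda A$. The lower bound on $W$ in (5) then gives
$$\frac1n\sum_{i\in O}a_i(v^Tx_i)^2\,\mathbb 1\{|e_i|\le h\}\le C\Lambda Ah .$$

Next take $F=-h^{-2}K'((y-w^Tx)/h)\,v^Tx$ in (13). The first term is controlled by (10). By Cauchy–Schwarz, the other two are bounded in absolute value by
$$Ch^{-2}\sqrt{\epsilon\Lambda h^{\beta+1}}\qquad\text{and}\qquad Ch^{-2}\sqrt{\epsilon\Lambda Ah}.$$
Both are at most $C\sqrt\Lambda\,h^{\beta-1}$, by (3) and (4). ∎

**Proof of Theorem 4:** For $w\in\Theta$, the variable $\Delta=(w-w_*)^TX$ is centered Gaussian with standard deviation at most $2$. Assumption 2 gives
$$G(w)^T(w_*-w)\ge2\kappa E\Delta^2\mathbb 1\{|\Delta|\le1\}\ge c_3\|w-w_*\|_2^2 .$$
Also $\|G(w)\|_2\le L\|w-w_*\|_2$, since $|g_x'(t)|\le L|t|$. With $\eta=c_3/L^2$ and $\varrho=(1-c_3^2/L^2)^{1/2}$, it follows that
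$$\|w+\eta G(w)-w_*\|_2\le\varrho\|w-w_*\|_2 .$$
Choose $C_1$ so that $\varrho'=\varrho\,(1+(C_1-1)^{-1/2})<1$.

We treat thresholding as in [15]. Let $z=w+\eta\hat G$, let $z'$ be its thresholded version, and let $I$ be the union of the kept indices and the support of $w_*$. If $s'=p$, then $z'=z_I$. Otherwise $z_I-z'$ has at most $s$ nonzero entries, each no larger in magnitude than any kept entry. At least $s'-s$ kept entries lie outside the support of $w_*$. In both cases,
$$\|z_I-z'\|_2\le(C_1-1)^{-1/2}\|(z-w_*)_I\|_2 .$$
Projection onto the unit ball does not increase the distance to $w_*$. Since $|I|\le S$, Proposition 3 shows that the next iterate has error at most $\varrho'\|w-w_*\|_2+C\Lambda h^{\beta-1}$. As $h^{\beta-1}\ge n^{-1/2}$, $C\log n$ iterations suffice. ∎

## E Proof of Theorem 5

We use the hidden-direction framework of [9]. A first group of outliers cancels the first moment created by moving the mode, but leaves a narrow bump in the second moment. When $h=h_2$, a second group widens this bump until it is smooth enough to be cancelled by the clean noise law.

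**Parameters.** Put $\tau=c_4D^{-3}$ with $c_4$ small, and let
$$r=\tau h^{\beta-1},\qquad B=h^{2\beta+1}/\epsilon,\qquad M_1=Dh^{\beta+1}/\epsilon,\qquad M^2=D^2\sqrt\zeta/\epsilon .$$
Since $h\ge h_0$, we have $B\ge h^\beta$ and $M_1\ge D$. We redefine $\ell$ according to two cases.

- *Case I: $h=h_1$.* Then $B^2h=\zeta$. Set $\alpha=0$ and $\ell=1$.
- *Case II: $h=h_2>h_1$.* Set $\ell=\zeta^{1/(2\beta+2)}$ and $\alpha=b_0\tau DB$. Then $B=\ell^\beta=\sqrt\zeta/\ell$. From $B\ge h^\beta$ and $B\ge\sqrt{\zeta/h}$ we get $h\le\ell\le\sqrt h\le1$. Also $\ell\ge n^{-1/6}$.

In both cases $M_1^2=D^2Bh/\epsilon\le M^2$. The hypothesis on $\epsilon$ gives
$$n^{1/6}M^2\le\sqrt m/(4D),\qquad D\le n^{1/9}. \tag{14}$$

**The clean law.** Write $t=v^Tx$ and
$$\pi(y\mid t)=\pi(y)+b_0\,rt\,h\,\psi(y/h)-\alpha(t^2-1)\big[\chi(y/\ell)-\ell\chi(y)\big].$$
Let $X\sim N(0,I_p)$. Give $Y$ the conditional density $\pi(y\mid t)$ if $|t|\le D$, and $\pi(y-rt)$ otherwise. For small $c_4$, Lemma 2 shows that this law satisfies Assumptions 1–2 with $w_*=rv$.

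**The contaminated law.** Let $u_1(y)=b_0rh|\psi(y/h)|/M_1$. It is supported on $[-h,h]$ and satisfies $M_1^2u_1\le b_0\tau DB$. In Case I let $u_2=0$. In Case II let
$$u_2(y)=\big[2\alpha\chi(y/\ell)-M_1^2u_1(y)\big]/M^2\ \ge0 .$$
With $\varphi$ the standard normal density, define
$$J^0(t,y)=\varphi(t)\pi(y\mid t)+u_1(y)\,\varphi(t+M_1\operatorname{sgn}y)+u_2(y)\,\frac{\varphi(t-M)+\varphi(t+M)}2,$$
$$J(t,y)=J^0(t,y)+\varphi(t)e(t,y),\qquad e(t,y)=[\pi(y)-\pi(y\mid t)]\,\mathbb 1\{|t|>D\}.$$
Then $J(t,y)\ge\varphi(t)\pi(y)/2$, and the total mass of $J$ is
$$Z=1+\int(u_1+u_2)\le1+C\tau\epsilon/D .$$

Under $Q_v$, let $(v^TX,Y)$ have density $J/Z$, and let the component of $X$ orthogonal to $v$ be independent and standard Gaussian. Its total variation distance from the clean law is at most $Z-1+P(|N(0,1)|>D)\le\epsilon/2$. Under $Q_0$, let $X\sim N(0,I_p)$ be independent of $Y$, and give $Y$ the same marginal as under $Q_v$. Put $\mathcal L_v=dQ_v/dQ_0$.

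**Proposition 4** *We have $E_{Q_0}\mathcal L_v\mathcal L_{v'}=1+\Xi(v^Tv')$, where $\Xi(x)=\sum_{j\ge1}\omega_jx^j$ has nonnegative coefficients and*
$$n\,\Xi(x)\le D^{-2}e^{\sqrt m\,x/D}\qquad(0\le x\le1).$$

**Proof:** Let $\mathrm{He}_j$ be the monic Hermite polynomials. Put $J_j(y)=\int\mathrm{He}_j(t)J(t,y)dt$, and define $J^0_j$ likewise. Then
$$\mathcal L_v=\sum_{j\ge0}\frac{J_j(y)}{J_0(y)}\frac{\mathrm{He}_j(v^Tx)}{j!}.$$
Hermite orthogonality gives the stated expansion with $\omega_j=\frac1{Z\,j!}\int J_j^2/J_0$. For $j\ge1$, $J_j$ vanishes outside $[-2,2]$, and $J_0\ge c$ on that interval. By Parseval's identity, $|e|\le Ct^2$ and $D\ge\log n$, for large $n$,
$$\Xi(x)\le C\sum_{j\ge1}\frac{x^j}{j!}\int(J_j^0)^2+C\iint e^2\varphi\le C\sum_{j\ge1}\frac{x^j}{j!}\int(J_j^0)^2+n^{-3}.$$

Recall that $\int\mathrm{He}_j(t)\varphi(t-\mu)dt=\mu^j$. The choice of $u_1$ gives $J_1^0=0$. Next, $J_2^0=M_1^2u_1$ in Case I, and $J_2^0=2\alpha\ell\chi$ in Case II. In either case,
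$$\int(J_2^0)^2\le C(\tau D)^2\zeta .$$
For $j\ge3$ we have $|J_j^0|\le M^{j-2}(M_1^2u_1+M^2u_2)$. The squared integral of the bracket is at most $C(\tau D)^2\zeta/\ell$ in both cases, and $1/\ell\le n^{1/6}$.

Put $z=\sqrt m\,x/(4D)$. Summing over $j$ and using (14),
$$n\Xi(x)\le C(\tau D)^2mx^2\big(1+n^{1/6}M^2x\,e^{M^2x}\big)+n^{-2}\le C\tau^2D^4z^2(1+ze^z)+n^{-2}.$$
Since $z^2(1+ze^z)\le e^{4z}$ and $\tau^2D^4=c_4^2D^{-2}$, the claim follows for small $c_4$. ∎

Let $v,v'$ be independent and uniform, and put $\rho=v^Tv'$. In the dense regime, $Ee^{\sqrt m\rho}=\cosh(p^{-1/2})^p\le e$. In the sparse regime, $s\rho$ is a sum of a hypergeometric number of random signs. Comparison with the binomial distribution gives $Ee^{\sqrt m\rho}\le\exp\{(\cosh1-1)s^2/p\}\le e$. By symmetry and Proposition 4,
$$Ee^{\sqrt m|\rho|}\le6,\qquad E\,\Xi(\rho)^D\le6\,(nD^2)^{-D}. \tag{15}$$

**Proof of part (a):** We use a high-moment argument, as in [4]. Fix a query $F$ with means $\mu_0$ under $Q_0$ and $\mu_v$ under $Q_v$, and put $d_v=\mu_v-\mu_0$. By Cauchy–Schwarz in $L^2(Q_0^{\otimes D})$ and (15),
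$$E_vd_v^D=\big\langle(F-\mu_0)^{\otimes D},E_v(\mathcal L_v-1)^{\otimes D}\big\rangle\le\sqrt6\,\Big(\frac{\mu_0(1-\mu_0)}{nD^2}\Big)^{D/2}.$$
Hence all but a fraction $3(2/D)^D$ of the vectors $v$ satisfy
$$4nd_v^2\le\mu_0(1-\mu_0)\le\mu_v(1-\mu_v)+|d_v| .$$
For these $v$, either $|d_v|\le1/n$ or $nd_v^2\le\mu_v(1-\mu_v)$. So $\mu_0$ is a valid answer for $Q_v$.

Let the oracle answer $\mu_0$ whenever this is valid. Fix the algorithm's internal randomness, and consider its run when all answers are means under $Q_0$. The queries and the output $\tilde w$ of this run do not depend on $v$. It coincides with the actual run for all but a fraction $3(4/D)^D\le1/6$ of the vectors $v$.

Since $\|\tilde w-rv\|_2+\|\tilde w+rv\|_2\ge2r$, the error of $\tilde w$ is at least $r$ for at least half of all $v$. Averaging over the internal randomness proves (a). ∎

**Proof of part (b):** Write $(1+\Xi(x))^{2n}=\sum_jN_jx^j$, where $N_j\ge0$. Project $E_v\mathcal L_v^{\otimes2n}$ onto the functions that have degree at most $D$ in the inputs and depend arbitrarily on the outputs. By Hermite orthogonality, the squared norm of this projection is $\sum_{j\le D}N_jE\rho^j$.

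By (15), $E|\rho|^j\le x_0^j$ for $j\le D$, where $x_0=\min\{1,6D/\sqrt m\}$. The squared norm is therefore at most
$$(1+\Xi(x_0))^{2n}\le\exp(2e^6/D^2)\le1+C/D^2 .$$
The stated inequality follows by Cauchy–Schwarz.

Finally, suppose an estimator has error at most $r/2$ with probability $1-o(1)$. Run it on the first $n$ observations and normalize its output to a unit vector $\hat v$. Reject $Q_0$ if $|\hat v^Tx_i|>D/2$ for one of the other $n$ observations. Under $Q_0$ this has probability $o(1)$, because $D\ge\log n$.

Under $Q_v$, the first $n$ observations can be coupled to differ from a clean sample in at most $\epsilon n$ places with probability $1-o(1)$. Thus $\hat v^Tv\ge\sqrt3/2$ with probability $1-o(1)$. Since $n\int u_1\ge cn\epsilon/D^4\to\infty$, the remaining observations include a draw from the $u_1$ component with probability $1-o(1)$. Its projection on $\hat v$ has unit variance and a mean of magnitude at least $\sqrt3D/2$. The test therefore rejects with probability $1-o(1)$. ∎
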